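# Exact Permutation Tests under Heterogeneous Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-sample permutation tests under local differential privacy when users have different, known privacy levels in $(0,1]$. Their reports are then generally not exchangeable under the null, and Kent, Berrett and Yu (2025) asked whether this can be overcome. The answer depends on whether the samples are processed separately.

Suppose that, after an arbitrary pilot stage, each sample is converted on its own into a fixed number of entries, whose joint null law must be permutation invariant. Then the power exceeds the level by at most a constant times $n\varepsilon\|P_X-P_Y\|_1$. Here $n$ is the smaller sample size and $\varepsilon$ is the smaller of the two samples' maximal levels. Such tests can be powerless even when both effective sample sizes diverge. With one level per sample, we determine their minimax separation rates.

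In contrast, a cross-product of stopped sums from the two samples restores exact exchangeability for arbitrary levels. The resulting permutation tests attain the unrestricted minimax rates for multinomial and Sobolev distributions, with and without interactivity. All rates are sharp up to constants, for fixed error probabilities and sufficiently large effective sample sizes. For binary data, an exact test also attains the asymptotic minimax constant.

## 1 Introduction

### 1.1 Background

Under local differential privacy (LDP), each user randomises their observation before anyone else sees it (Warner, 1965; Duchi et al., 2018). When $n$ users share a level $\varepsilon\le1$, minimax rates are typically governed by the effective sample size $n\varepsilon^2$. Testing rates also depend on whether users can interact or share a random seed (Acharya et al., 2020, 2021; Berrett and Butucea, 2020).

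In two-sample testing the null distribution is unknown, so calibration is a problem of its own. Mun et al. (2024) and Kent et al. (2025) solve it by passing both samples through one channel and permuting the outputs. With ties broken at random, this gives the nominal size exactly. Kent et al. show that such tests are optimal up to logarithmic factors in a range of discrete and continuous problems.

Two populations need not ask for the same protection. A small panel of volunteers may accept a large $\varepsilon$ while a large group of customers insists on a small one. Canonne and Sun (2024) found the optimal sample sizes for multinomials under $L_1$-separation with one level per sample, using a conservative critical value. Permutation tests appear to face a dilemma here. Different channels destroy exchangeability, whereas a common channel must respect the stricter level and wastes the volunteers' data.

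Kent et al. (2025, Section 7) leave this problem open and suggest Studentisation. When exchangeability fails, however, Studentised permutation tests are in general only asymptotically valid (Janssen, 1997; Chung and Romano, 2013). We ask what can be achieved without giving up exactness. This is a private analogue of the Behrens–Fisher problem, for which Scheffé (1943) constructed an exact test and Linnik (1968) proved non-existence results by analytic continuation.

### 1.2 Contributions

Let the sample sizes be $n_1\le n_2$. Let $N_X,N_Y$ be the sums of the squared privacy levels in the two samples, and let $\varepsilon_X,\varepsilon_Y$ be the largest levels in each. Put

$$
N=N_X\wedge N_Y,\qquad \varepsilon=\varepsilon_X\wedge\varepsilon_Y,\qquad K_m=N\wedge\frac{n_1^2\varepsilon^2}{m}.\tag{1}
$$

1. We prove a lower bound for *separate* permutation tests, which include the individual permutation tests of Kent et al. For any statistic and any permutation group, their power is at most $\alpha+CK_1^{1/2}\|P_X-P_Y\|_1$. If all permutations are used and the smaller sample contributes $m$ entries, $K_1$ may be replaced by $K_m$.

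2. We show that $K_m$ is the right quantity when there is one level per sample. The matching tests aggregate blocks of reports non-linearly. Their rates involve both $K_m$ and the geometric mean $(NK_m)^{1/2}$.

3. We construct *joint* permutation tests, in which each entry uses reports from both samples. They attain the unrestricted minimax rates even when every user has a different level.

4. For binary data, we show that exactness does not affect the leading constant of the minimax radius.

| Setting | Non-interactive | Interactive | Interactive, separate tests |
|---|---|---|---|
| Multinomial$(d)$, $L_p$ | $d^{1/p-1/4}N^{-1/2}$ | $d^{1/p-1/2}N^{-1/2}$ | $d^{1/p-1/2}(NK_m)^{-1/4}+K_m^{-1/2}$ |
| Sobolev, $L_1$ | $N^{-2s/(4s+3d)}$ | $N^{-s/(2s+d)}$ | $(NK_m)^{-s/(4s+2d)}+K_m^{-1/2}$ |
| Sobolev, $L_2$ | $N^{-2s/(4s+3d)}$ | $N^{-s/(2s+d)}$ | $K_m^{-s/(2s+d)}$ |

*Table 1: Separation radii under the conditions of Theorems 4 and 6. The first two columns of rates hold both for arbitrary tests and for permutation tests. The last assumes one level per sample and $m\le n_1/4$.*

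The lower bound is related to Linnik's approach and to the polynomial method of Beals et al. (2001). The joint construction rests on the identity of Wald (1944). Other borrowed tools are credited where they are used.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $\mathrm i=\sqrt{-1}$. For a complex measure, $\|\cdot\|_1$ is the total variation norm. The error probabilities $\alpha,\beta>0$ are fixed, with $\alpha+\beta\le1/2$. Constants, including those hidden in $\asymp$, depend at most on $\alpha,\beta$ and, in the continuous case, on $r,s,d$. The constant $C_0$ is taken sufficiently large.

## 2 Problem Setup

### 2.1 Heterogeneous Local Differential Privacy

The data $X_1,\dots,X_{n_1}\sim P_X$ and $Y_1,\dots,Y_{n_2}\sim P_Y$ are independent and take values in a space $\mathcal X$. User $i$ holds one observation and has a known level $\varepsilon_i\in(0,1]$. Users report once each, in a fixed order, through kernels satisfying

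$$
Q_i(E\mid x,\text{past})\le e^{\varepsilon_i}Q_i(E\mid x',\text{past})\qquad\text{for all }E,x,x'.
$$

In an *interactive* mechanism, the past consists of a public random seed and all earlier reports. In a *non-interactive* mechanism, the kernels do not depend on the past.

Put $a_i=\tanh(\varepsilon_i/2)$, so that $0.46\varepsilon_i\le a_i\le\varepsilon_i/2$. A user holding $x$ *answers the query* $h:\mathcal X\to[-1,1]$ by reporting a random sign $\xi_i$ with mean $a_ih(x)$. This is $\varepsilon_i$-LDP.

### 2.2 Permutation Tests

A permutation test has two stages. In the pilot stage, which may be empty, the seed is drawn and a fixed set of users report. Call the result $T$. The other users then report, and the analyst computes, possibly with further randomisation, an array

$$
\mathcal D=(Z_1,\dots,Z_{m_1},W_1,\dots,W_{m_2}).
$$

The integers $m_1,m_2\ge1$ and a group $G$ of permutations of the entries are fixed in advance. The test rejects with probability $\phi(T,\mathcal D)$. We require two properties.

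- **(P1)** Whenever $P_X=P_Y$, the conditional law of $\mathcal D$ given any value of $T$ is $G$-invariant.
- **(P2)** For all $T$ and $\mathcal D$, we have $|G|^{-1}\sum_{g\in G}\phi(T,g\mathcal D)\le\alpha$.

Together these give level $\alpha$. Property (P2) holds if we reject when the permutation $p$-value of any statistic, or its usual Monte Carlo version, is at most $\alpha$.

**Definition 1.** A permutation test is *separate* if the following hold after the pilot stage.

- Each kernel depends on the past only through $T$ and earlier reports from the same sample.
- The $Z$'s are computed from $T$ and the first sample's reports, and the $W$'s from $T$ and the second sample's reports, using independent randomisations.

We write $\mathcal S_1$ for the class of all separate tests. For $2\le m\le n_1$, we write $\mathcal S_m$ for those in which $G$ is the full symmetric group and $m_1\ge m$.

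Separate tests may use different channels for the two samples. They may rescale reports, aggregate them arbitrarily within a sample, and add noise.

### 2.3 Locally Private Two-Sample Testing

We test $P_X=P_Y$ against pairs in a given model that are at distance at least $\rho$. For a class $\mathcal T$ of procedures, $\rho^*(\mathcal T)$ is the infimum of those $\rho$ for which some member of $\mathcal T$ has power at least $1-\beta$ against all such pairs.

We write $\mathcal A_{\rm NI}$ and $\mathcal A_{\rm I}$ for all level-$\alpha$ procedures with non-interactive and interactive mechanisms. The corresponding classes of permutation tests are $\mathcal P_{\rm NI}$ and $\mathcal P_{\rm I}$.

## 3 Bounds on Separation Radii

### 3.1 Upper Bounds on Separation Radii

Our aim is to produce signs that are exactly fair under the null and biased under the alternative. Consider a *block* of users from one sample who all answer the query $h$, and let $\theta$ be the mean of $h$ in that population. Enumerate the block and put

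$$
S_t=\sum_{i\le t}a_i\xi_i,\qquad B_t=\sum_{i\le t}a_i^2 .
$$

Call the final value $B$ of $B_t$ the *budget* of the block.

The final value of $S_t/B$ is unbiased for $\theta$, but its range is too large for it to be rounded to a sign efficiently. Truncation would create a bias that differs between the samples. Instead, let $\tau$ be the first $t$ with $|S_t|>2B$, or the end of the block if there is none. Set

$$
\bar S=S_\tau/B,\qquad \bar B=B_\tau/B .
$$

Both are bounded, and Wald's identity gives $\mathbb E\bar S=\theta\,\mathbb E\bar B$. For one block from each sample, the cross-product

$$
V=\bar S_X\bar B_Y-\bar B_X\bar S_Y\quad\text{satisfies}\quad \mathbb EV=\mathbb E\bar B_X\;\mathbb E\bar B_Y\,(\theta_X-\theta_Y).\tag{2}
$$

Its mean therefore vanishes exactly under the null, whatever the levels.

**Theorem 1.** *Let the levels be arbitrary. Fix queries $h_1,\dots,h_L$, put $\delta_l=\int h_l\,d(P_X-P_Y)$, and suppose that $m=\lfloor N/(42L)\rfloor\ge1$. From a non-interactive mechanism with one bit per user, the analyst can compute independent signs $R_{il}$, for $i\in[2m]$ and $l\in[L]$, such that*

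$$
\mathbb ER_{il}=w_{il}\delta_l\qquad\text{for some }w_{il}\in[1/24,\,1/6].
$$

*Set $Z_i=(R_{il})_{l\in[L]}$ and $W_i=-(R_{m+i,l})_{l\in[L]}$ for $i\in[m]$. This array is exchangeable under the null. If $N\ge C_0L$, the permutation test based on $\|\sum_iZ_i-\sum_iW_i\|_2^2$ has power at least $1-\beta$ whenever $\|\delta\|_2^2\ge C_0L^{3/2}/N$.*

The proof is in Appendix A.

**Remark 1.** A bounded function whose mean vanishes under every i.i.d. law has vanishing symmetrisation (Halmos, 1946). Hence the array of signs is exactly uniform whenever the pooled raw data are exchangeable. The test therefore keeps the validity that ordinary permutation tests have in randomised experiments on a fixed population.

### 3.2 Lower Bounds on Separation Radii

**Theorem 2.** *There is an absolute constant $C$ such that, for arbitrary levels, every $m\in[n_1]$, every test in $\mathcal S_m$ and every pair $(P_X,P_Y)$,*

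$$
\mathbb P(\text{reject})\le\alpha+CK_m^{1/2}\|P_X-P_Y\|_1 .
$$

In particular, if $n_1\varepsilon_Y\to0$, separate tests are asymptotically powerless against every alternative, however large $n_2$ is.

The reason is that an entry which can be moved between the samples inherits a constraint from each. Its law is a polynomial in the data distribution, and the smaller sample limits the degree. The more private sample forces this polynomial to remain a probability measure far outside the set of distributions. A polynomial with both properties varies slowly.

The dependence on dimension comes from a version for mixtures. Let $P_t=P_0+\sum_{j\le D}t_jv_j$, where $P_0$ is a distribution and each $v_j$ is a signed measure of total mass zero with $\|v_j\|_1\le1$. Let $\Pi(t)$ be the rejection probability when a sample attaining the minimum $N$ in (1) has law $P_t$ and the other has law $P_0$.

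**Proposition 3.** *Suppose that $P_t$ is a distribution for all $t\in[-\lambda,\lambda]^D$, and let $\eta$ be uniform on $\{-1,1\}^D$. For arbitrary levels and an absolute constant $C$,*

$$
\mathbb E\,\Pi(\lambda\eta)\le\begin{cases}\alpha+CD\lambda^2N&\text{for tests in }\mathcal A_{\rm I},\\ \alpha+CD\lambda^2(NK_m)^{1/2}&\text{for tests in }\mathcal S_m.\end{cases}
$$

Both results are proved in Appendix B.

## 4 Discrete Case

Let $\mathcal X=[d]$ with $d\ge2$, and let $\Delta$ be the difference of the two probability vectors. We measure separation by $\|\Delta\|_p$ for $p\in[1,2]$.

**Theorem 4.**

*(i) For arbitrary levels with $N\ge C_0d^{3/2}\log d$,*
$$\rho^*(\mathcal P_{\rm NI})\asymp\rho^*(\mathcal A_{\rm NI})\asymp d^{1/p-1/4}N^{-1/2}.$$

*(ii) For arbitrary levels with $N\ge C_0\vee d$,*
$$\rho^*(\mathcal P_{\rm I})\asymp\rho^*(\mathcal A_{\rm I})\asymp d^{1/p-1/2}N^{-1/2}.$$

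*(iii) Suppose that the level is constant within each sample, $1\le m\le n_1/4$, $K_m\ge C_0$ and $NK_m\ge d^2$. Then*
$$\rho^*(\mathcal S_m)\asymp d^{1/p-1/2}(NK_m)^{-1/4}+K_m^{-1/2}.$$

The lower bounds are proved in Appendix B and the upper bounds in Appendix C. The geometric mean in (iii) arises because the pilot can learn the direction of $\Delta$ with effective sample size $N$, while the permutation stage must confirm it with effective sample size $K_m$.

For example, take $p=2$, fixed $d$, $\varepsilon_X=1$, $\varepsilon_Y=n_1^{-\gamma}$ and $n_2\asymp n_1^{1+2\gamma}$, where $\gamma>0$.

- Separate tests with $m\asymp n_1$ have radius of order $n_1^{\gamma-1/2}$ for $\gamma<1/2$, and are powerless for $\gamma>1/2$.
- The best separate tests have radius of order $n_1^{-1/2}\vee n_1^{\gamma-1}$ for $\gamma<1$, and are powerless for $\gamma>1$.
- Joint tests have radius of order $n_1^{-1/2}$ for every $\gamma$.

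**Remark 2** (Comparison with Canonne and Sun, 2024). With one level per sample and $p=1$, the rates in (i) and (ii) are those of their private-coin and public-coin tests. With a common level, they are those of Kent et al. (2025, Theorem 5). The main point of (i) and (ii) is that exact permutation tests attain these rates for arbitrary levels.

### 4.1 Testing Procedure (Joint)

1. Choose the queries. In the non-interactive case, take the rows of a Hadamard matrix of order $L\in[d,2d)$, restricted to $d$ columns, as in Acharya et al. (2021). In the interactive case, take $L=1$ and draw $h(1),\dots,h(d)$ independently from $\mathrm{Unif}[-1,1]$ using the seed.
2. With $m$ as in Theorem 1, form $2mL$ disjoint blocks in each sample, each with budget in $[4,4.25]$. Pair the blocks across samples and assign $2m$ pairs to each query.
3. For each pair, compute $V$ as in (2) and draw a sign with conditional mean $V/6$.
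4. Apply the permutation test of Theorem 1.

### 4.2 Testing Procedure (Separate)

Assume one level per sample, with corresponding values $a_X,a_Y$. Replace $m$ by $m\vee m_0$ for a large constant $m_0$. Put $k_j=2\lfloor n_j/(4m)\rfloor$ for $j=1,2$. For a small constant $c_0\le1/(2e)$, put

$$
\Omega=c_0\min\big\{a_Xk_1^{1/2},\ a_Yk_2^{1/2},\ k_1(a_X\wedge a_Y)\big\}.
$$

1. Reserve $m$ blocks of $k_1$ users from the first sample and $m$ blocks of $k_2$ users from the second. The other users form the pilot.
2. Each pilot user releases the indicator vector of their observation plus independent Laplace noise of scale $2/\varepsilon_i$. Let $\hat\Delta$ be the difference of the two averages.
3. From the seed, draw independent $u_1,\dots,u_d\sim\mathrm{Unif}[-1,1]$, $\omega\sim\mathrm{Unif}[0,\Omega]$ and $\vartheta\sim\mathrm{Unif}[0,2\pi]$. All reserved users answer the query $h(j)=\{\operatorname{sign}(\hat\Delta_j)+u_j\}/2$.
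4. In each block, let $E_j$ be the average of all products of $j$ distinct answers, with $E_0=1$. Taking $a=a_X$ or $a_Y$ as appropriate, compute
$$
\hat g=\sum_{j=0}^{k_1}\frac{(\mathrm i\omega/a)^j}{j!}E_j .\tag{3}
$$
The entry for this block is a random sign with conditional mean $\operatorname{Re}(e^{\mathrm i\vartheta}\hat g)/17$.
5. Apply the permutation test based on the absolute difference of the two means.

The pilot follows Berrett and Butucea (2020), and the random frequency and phase follow Rahimi and Recht (2007). The key fact is that $|\hat g|\le17$, although individual terms in (3) can be exponentially large.

### 4.3 Sharp Constant for Binary Data

Let $\mathcal X=\{-1,1\}$ and measure separation by the difference of the means, $|\theta_X-\theta_Y|$. Let $\mathsf B_X,\mathsf B_Y$ be the sums of $a_i^2$ over the two samples, and put $\sigma^2=1/\mathsf B_X+1/\mathsf B_Y$. Let $u^*>0$ be the shift at which the two-sided level-$\alpha$ test of a unit-variance normal mean has power $1-\beta$.

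**Theorem 5.** *Along any sequence of sample sizes and levels with $N\to\infty$, both $\rho^*(\mathcal A_{\rm I})$ and $\rho^*(\mathcal P_{\rm NI})$ equal $\{u^*+o(1)\}\sigma$. This radius is also attained by non-interactive tests whose rejection probability is exactly $\alpha$ under every null distribution.*

The proof is in Appendix E.

## 5 Continuous Case

Let the densities $f_X,f_Y$ on $[0,1]^d$ lie in the periodic Sobolev ball

$$
\Big\{f:\sum_{l\in\mathbb Z^d}\|l\|_2^{2s}|\hat f(l)|^2\le r^2\Big\},
$$

where $r,s>0$ are known. Up to the value of $r$, this is the class used by Kent et al. (2025). We measure separation by $\|f_X-f_Y\|_p$.

**Theorem 6.**

*(i) For arbitrary levels with $N\ge C_0$ and every $p\in[1,2]$,*
$$
\rho^*(\mathcal P_{\rm NI})\asymp\rho^*(\mathcal A_{\rm NI})\asymp N^{-2s/(4s+3d)},\qquad \rho^*(\mathcal P_{\rm I})\asymp\rho^*(\mathcal A_{\rm I})\asymp N^{-s/(2s+d)}.
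$$

*(ii) If the level is constant within each sample, $1\le m\le n_1/4$ and $K_m\ge C_0$, then*
$$
\rho^*(\mathcal S_m)\asymp\begin{cases}(NK_m)^{-s/(4s+2d)}+K_m^{-1/2},&p=1,\\ K_m^{-s/(2s+d)},&p=2.\end{cases}
$$

The tests bin the data and apply the procedures of Section 4. The proof is in Appendix D.

With a common level and fixed $\alpha,\beta$, part (i) removes the logarithmic gaps in Kent et al. (2025, Theorem 6). Part (ii) shows that the rates of separate tests can depend on $p$, although the unrestricted rates do not.

## 6 Conclusion

Heterogeneous privacy is compatible with exact and rate-optimal permutation testing. If the array has a fixed size and $n_1\varepsilon\ll N^{1/2}$, reaching the optimal rate in the problems above requires combining the samples before permuting.

We have not determined the rates of separate tests that are non-interactive, or whose levels vary within a sample, although our lower bounds apply to both. Levels above one and the sharp dependence on $\alpha,\beta$ are also left open.

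# Appendices

Appendix A proves Theorem 1. Appendix B contains the general and discrete lower bounds, and Appendix C the discrete upper bounds. Appendices D and E treat continuous and binary data.

## A Separation Criteria

Let $U$ be a statistic and $U^\pi$ its value on a uniformly permuted array. As in Kent et al. (2025, Proposition 2), Markov's inequality gives, for every $x$,

$$
\mathbb P(p\text{-value}>\alpha)\le\mathbb P(U<x)+\alpha^{-1}\mathbb P(U^\pi\ge x).\tag{4}
$$

For an array $(D_1,\dots,D_{2m})$, the permuted difference of the two sums is $\sum_i\varsigma_iD_i$, where $\varsigma$ is uniform over sign vectors summing to zero. For distinct indices,

$$
\mathbb E\varsigma_i\varsigma_j=-\frac1{2m-1},\qquad \mathbb E\varsigma_i\varsigma_j\varsigma_k\varsigma_l=\frac3{(2m-1)(2m-3)}.\tag{5}
$$

**Proof of Theorem 1.**

*Step 1 (Signs).* Each sample has $\sum a_i^2\ge0.21N$, and every $a_i^2\le1/4$. Greedy grouping therefore gives at least $\lfloor N/21\rfloor\ge2mL$ blocks with budgets in $[4,4.25]$.

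Consider any block with budget $B\ge4$. The process $S_t-\theta B_t$ is a martingale and $\tau$ is bounded, so $\mathbb E\bar S=\theta\,\mathbb E\bar B$. Also $|\bar S|\le3$ and $0\le\bar B\le1$. Since $|\theta|\le1$, the maximal form of Hoeffding's inequality gives

$$
\mathbb P\Big(\max_t|S_t|>2B\Big)\le\mathbb P\Big(\max_t|S_t-\theta B_t|>B\Big)\le2e^{-B/2}.\tag{6}
$$

Hence $\mathbb E\bar B\in[1/2,1]$. Independence of the blocks gives (2), and $|V|\le6$. Signs with conditional mean $V/6$, drawn from disjoint pairs of blocks, have the stated properties. Under the null, the entries are i.i.d. uniform on $\{-1,1\}^L$.

*Step 2 (Power).* Write $R_i=(R_{il})_{l\in[L]}$. After subtracting the constant $2mL$, the statistic is $U=\sum_{i\ne j}\langle R_i,R_j\rangle$. Expanding each sign about its mean gives

$$
\mathbb EU\ge cm^2\|\delta\|_2^2,\qquad \operatorname{Var}U\le C(m^2L+m^3\|\delta\|_2^2).
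$$

We have $U^\pi=\sum_{i\ne j}\varsigma_i\varsigma_j\langle D_i,D_j\rangle$. A pair of indices shares exactly one index with $O(m)$ pairs and is disjoint from $O(m^2)$ pairs. By (5) and $2|xy|\le x^2+y^2$,

$$
\mathbb E(U^\pi)^2\le C\sum_{i\ne j}\mathbb E\langle D_i,D_j\rangle^2\le Cm^2(L+\|\delta\|_2^4).
$$

Take $x=\mathbb EU/2$ in (4). By Chebyshev's inequality, the type-II error is at most

$$
\frac C\alpha\left(\frac{L}{m^2\|\delta\|_2^4}+\frac1{m\|\delta\|_2^2}+\frac1{m^2}\right).
$$

Since $m\asymp N/L$, this is at most $\beta$ when $C_0$ is large. ∎

## B Lower Bounds

### B.1 Polynomial Families of Distributions

**Lemma 7.** *Let $\mu(z)$ be a polynomial of degree at most $k$ whose coefficients are finite signed measures, and let $b>0$. If $\mu(x)$ is a probability measure for all real $|x|\le1/b$, then*

$$
\|\mu(z)\|_1\le\exp(120k^2b^2|z|^2)\qquad\text{for all complex }|z|\le1/(2b).
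$$

**Proof.** Assume $k\ge1$. Put $\nu(w)=\mu(\operatorname{Re}z+w/(2b))$, which is a probability measure for $w\in[-1,1]$. It suffices to show that $\|\nu(\mathrm iy)\|_1\le e^{30k^2y^2}$ for real $y$.

Bernstein's lemma implies that a complex polynomial of degree at most $k$, bounded by one on $[-1,1]$, has modulus at most $\{|w|+(1+|w|^2)^{1/2}\}^k\le e^{k|w|}$ at any $w\in\mathbb C$ (DeVore and Lorentz, 1993, Chapter 4). Applying it to $\int f\,d\nu(w)$ for $|f|\le1$ gives $\|\nu(w)\|_1\le e^{k|w|}$. This settles the case $|y|\ge1/(2k)$. By Cauchy's estimate, it also shows that the coefficients of $\nu$ satisfy $\|\nu_j\|_1\le ek^j$.

For smaller $y$ we use the argument behind the inequality of Glaeser (1963). Identify the measures with their densities under a common dominating measure. By continuity, almost everywhere we have $\nu(x)\ge0$ for all $x\in[-1,1]$. Put

$$
M=4k^2\nu_0+\sum_{j\ge2}(2k)^{2-j}|\nu_j|,\qquad\text{so that}\qquad\int M\le10k^2 .
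$$

For $|w|\le1/(2k)$ we have $|\nu(w)-\nu_0-w\nu_1|\le|w|^2M$. Positivity at $\pm x$ then gives $x|\nu_1|\le\nu_0+x^2M$ for $0\le x\le1/(2k)$.

Take $x=(\nu_0/M)^{1/2}$, or let $x\downarrow0$ where $\nu_0=0$. This yields $\nu_1^2\le4\nu_0M$. Hence, for $|y|\le1/(2k)$,

$$
|\nu(\mathrm iy)|\le(\nu_0^2+4y^2\nu_0M)^{1/2}+y^2M\le\nu_0+3y^2M .
$$

Integrating gives $\|\nu(\mathrm iy)\|_1\le1+30k^2y^2$. ∎

### B.2 Proofs of Theorem 2 and Proposition 3

Let $\mathcal C\subset\mathbb R^D$ be a box that contains $0$ and has non-empty interior, such that $P_t$ is a distribution for $t\in\mathcal C$. Write $e_j$ for the coordinate vectors and put $J=n_1^2\varepsilon^2/m$. Transcript laws are multilinear in the users' data distributions. They therefore extend to complex $t$ as polynomials.

*Step 1 (Arbitrary tests).* Fix the past and write $Q_iv(E)=\int Q_i(E\mid x)\,v(dx)$. For any distribution $P$,

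$$
|Q_iv_j(E)|\le\tfrac12(e^{\varepsilon_i}-1)\inf_xQ_i(E\mid x)\le\varepsilon_i\,Q_iP(E).\tag{7}
$$

Thus $Q_iP_{t+xe_j}$ is a probability measure for $t\in\mathcal C$ and real $|x|\le1/\varepsilon_i$.

Apply Lemma 7 with $k=1$ to each user in the perturbed sample, noting that $\varepsilon_i^2\le N$ for these users. The norm of a composition of kernels is at most the product of their maximal norms. Hence the transcript law at $t+ze_j$ has norm at most $e^{30}$ whenever $|z|\le1/(2N^{1/2})$. Cauchy's estimates give

$$
|\partial_j\Pi|\le CN^{1/2},\qquad|\partial_j^2\Pi|\le CN\qquad\text{on }\mathcal C.\tag{8}
$$

*Step 2 (Structure of separate tests).* Fix $T$ and let $I$ be the index set of the $Z$'s. Call the cells of the partition generated by $\{gI:g\in G\}$ *atoms*. The group permutes the atoms, and each atom lies in $I$ or in $I^c$.

Under a null, $\mathcal D_I$ and $\mathcal D_{I^c}$ are independent. By (P1), the same holds with $gI$ in place of $I$. A law that factorises over several partitions factorises over their common refinement, so the subarrays indexed by the atoms are independent. This remains true under alternatives, because the $Z$'s and $W$'s are independent and the law of each depends only on its own population.

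Let $\mu_A(t)$ be the law of the subarray on the atom $A$ when its population is $P_t$. Call $A\subset I$ *mobile* if $gA\subset I^c$ for some $g\in G$.

For a mobile atom, $\mu_A$ and $\mu_{gA}$ agree on $\mathcal C$ up to relabelling. They therefore agree as polynomials. By (7), for $t\in\mathcal C$ the former is a probability measure at $t+xe_j$ when $|x|\le1/\varepsilon_X$, and the latter is one when $|x|\le1/\varepsilon_Y$. So $\mu_A(t+xe_j)$ is a probability measure for all $|x|\le1/\varepsilon$.

Let $k_A$ be the total degree of $\mu_A$. For each $A\subset I$, choose an event whose $\mu_A$-probability is a non-zero polynomial of degree $k_A$. The product of these polynomials is the probability of an event determined by at most $n_1$ users. Hence $\sum_{A\subset I}k_A\le n_1$.

If $G$ is the full symmetric group, the atoms are singletons with a common null law, so $k_A\le n_1/m_1$. For every test in $\mathcal S_m$ it follows that $\varepsilon^2\sum_{A\subset I}k_A^2\le J$. Since $J\ge\varepsilon^2$, Lemma 7 gives

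$$
\prod_{A\text{ mobile}}\|\mu_A(u+ze_j)\|_1\le e^{30}\qquad\text{for }u\in\mathcal C,\ |z|\le1/(2J^{1/2}),\tag{9}
$$

uniformly in $T$.

*Step 3 (A hybrid experiment).* Run the experiment that defines $\Pi(t)$. Then, given $T$, replace the subarrays on the mobile atoms by independent draws from $\mu_A(u)$. Let $F(t,u)$ be the resulting rejection probability.

This is a polynomial. By Step 1 and (9), $|F(t+ze_j,u+z'e_j)|\le e^{60}$ for $t,u\in\mathcal C$, $|z|\le1/(2N^{1/2})$ and $|z'|\le1/(2J^{1/2})$. Therefore, on $\mathcal C\times\mathcal C$,

$$
|\partial_{u_j}F|\le CJ^{1/2},\qquad|\partial_{u_j}^2F|\le CJ,\qquad|\partial_{t_j}\partial_{u_j}F|\le C(NJ)^{1/2}.\tag{10}
$$

If $u$ is the parameter of the first population, the replacement does not change the law, and $F(t,u)=\Pi(t)$.

Suppose instead that $u$ is the parameter of the second population. The non-mobile part $I_0=\bigcap_ggI$ of $I$ is $G$-invariant. Given $T$, the subarrays on $I_0$ and $I_0^c$ are independent, and each is a marginal of a null law. The whole array is therefore $G$-invariant, and (P2) gives $F(t,u)\le\alpha$.

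The two populations have parameters $t$ and $0$ in some order that does not depend on $t$. So for any random $t\in\mathcal C$,

$$
\mathbb E\,\Pi(t)\le\alpha+\big|\mathbb E\{F(t,t)-F(t,0)\}\big|.\tag{11}
$$

*Step 4 (Theorem 2).* We may assume $P_X\ne P_Y$. Take $D=1$ and $\mathcal C=[0,\|P_X-P_Y\|_1]$, and let $P_t$ run along the segment between the two distributions. By (8), the power exceeds $\alpha$ by at most $CN^{1/2}\|P_X-P_Y\|_1$. By (10) and (11), the same holds with $J$ in place of $N$.

*Step 5 (Proposition 3).* Take $\mathcal C=[-\lambda,\lambda]^D$ and put $u^j=\lambda(\eta_1,\dots,\eta_j,0,\dots,0)$. In the Taylor expansion of $\Pi(u^j)-\Pi(u^{j-1})$, the linear term has mean zero. By (8), the remainder is $O(\lambda^2N)$. Summing over $j$ and using $\Pi(0)\le\alpha$ proves the first bound.

For the second, (10) gives

$$
F(\lambda\eta,u^j)-F(\lambda\eta,u^{j-1})=\lambda\eta_j\,\partial_{u_j}F(\lambda\eta,u^{j-1})+O(\lambda^2J).
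$$

Averaging the linear term over $\eta_j$ gives $\lambda/2$ times the difference of $\partial_{u_j}F$ between $t_j=\lambda$ and $t_j=-\lambda$. By (10), this is $O(\lambda^2(NJ)^{1/2})$. Summing over $j$ and using (11) proves the second bound when $J\le N$. When $J>N$, it follows from the first. ∎

### B.3 Non-Interactive Mechanisms

The next lemma is the eigenvector argument of Acharya et al. (2020) and Lam-Weil et al. (2022), written for unequal levels.

**Lemma 8.** *There are absolute constants $c,C>0$ with the following property. Let $\lambda\le cD^{-1/4}N^{-1/2}$, and suppose that $P_t$ is a distribution whenever $\|t\|_\infty\le C\lambda\{\log(2D)\}^{1/2}$. For every test in $\mathcal A_{\rm NI}$, some such $t$ satisfies $\|t\|_2\le\lambda D^{1/2}$, $\|t\|_1\ge c\lambda D$ and $\Pi(t)\le\alpha+1/4$.*

**Proof.** Put $q_{ij}=dQ_iv_j/dQ_iP_0$ and $\Lambda_{jk}=\sum_i\int q_{ij}q_{ik}\,dQ_iP_0$, summing over the perturbed sample. The matrix $\Lambda$ is positive semi-definite, and (7) gives $\operatorname{tr}\Lambda\le DN$. It therefore has $\lceil D/2\rceil$ orthonormal eigenvectors $o_l$ with eigenvalues at most $2N$.

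Let $t=\lambda\sum_l\eta_lo_l$ with independent uniform signs $\eta_l$. Then $\|t\|_2^2=\lambda^2\lceil D/2\rceil$, and each coordinate is $\lambda^2$-sub-Gaussian. With probability at least $0.99$, both $\|t\|_\infty\le C\lambda\{\log(2D)\}^{1/2}$ and $\|t\|_4^4\le CD\lambda^4$. On this event, $\|t\|_1\ge\|t\|_2^3/\|t\|_4^2\ge c\lambda D$.

Use the law of $t$ conditioned on this event as a prior. With $t,t'$ independent unconditioned copies, the $\chi^2$-divergence of the mixture from the null satisfies

$$
1+\chi^2\le0.99^{-2}\,\mathbb E\exp(t^{\top}\Lambda t')\le0.99^{-2}\exp(2D\lambda^4N^2)\le5/4 .
$$

The average rejection probability thus exceeds $\Pi(0)$ by at most $1/4$. ∎

### B.4 Proof of Theorem 4 (Lower Bounds)

Let $P_0$ be uniform, let $D=\lfloor d/2\rfloor$, and let $v_j$ put mass $1/2$ at $2j$ and $-1/2$ at $2j-1$. Then $P_t$ is a distribution for $\|t\|_\infty\le2/d$, and $\|P_t-P_0\|_p\ge d^{1/p-1}\|t\|_1$. Note that $\alpha+1/4<1-\beta$.

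For (i), apply Lemma 8 with $\lambda=cD^{-1/4}N^{-1/2}$. For (ii), apply Proposition 3 with $\lambda=c(DN)^{-1/2}$. For the first term in (iii), apply it with $\lambda=cD^{-1/2}(NK_m)^{-1/4}$. In each case, the assumed sample size condition ensures that the required $P_t$ are distributions.

For the second term in (iii), apply Theorem 2 to two distributions on $\{1,2\}$ at $L_1$-distance $cK_m^{-1/2}$. ∎

## C Upper Bounds – Discrete

We prove the upper bounds in Theorem 4 under weaker sample size conditions: $N\ge C_0d$ in (i), $N\ge C_0$ in (ii), and $K_m\ge C_0$ in (iii). We use the fact that a log-concave density with variance $v$ is bounded by $v^{-1/2}$ (Lovász and Vempala, 2007, Lemma 5.5). In particular, if $u$ is uniform on $[-1,1]^d$ and $\Delta\ne0$, then

$$
\sup_{x\in\mathbb R}\mathbb P\big(|\langle u,\Delta\rangle-x|\le y\|\Delta\|_2\big)\le4y .\tag{12}
$$

### C.1 Joint Method

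For Hadamard queries, $\|\delta\|_2^2=L\|\Delta\|_2^2$. Theorem 1 gives the required power when $\|\Delta\|_2\ge Cd^{1/4}N^{-1/2}$.

For the random query, (12) gives $|\delta_1|\ge\beta\|\Delta\|_2/8$ with probability at least $1-\beta/2$. Apply Theorem 1 conditionally on the seed, with $\beta/2$ in place of $\beta$. It gives the required power when $\|\Delta\|_2\ge CN^{-1/2}$.

Parts (i) and (ii) follow from $\|\Delta\|_p\le d^{1/p-1/2}\|\Delta\|_2$. ∎

### C.2 Separate Method

Since $n_1\ge K_m\ge C_0$, we may assume $m_0\le n_1/4$. Replacing $m$ by $m\vee m_0$ changes $K_m$ by at most a constant factor. We then have $2\le k_1\le k_2$, $k_j\asymp n_j/m$ and $\Omega\asymp(K_m/m)^{1/2}$.

*Step 1 (The entries are well defined).* Consider a block of size $k=2q$ and put $y=\omega/a$. By the choice of $\Omega$, we have $y^2\le k$ and $2ey\le k_1\le k$. Using $(k-j)!=\int_0^\infty x^{k-j}e^{-x}dx$,

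$$
\sum_{j=0}^{k}\frac{(\mathrm iy)^j}{j!}E_j=\frac1{k!}\int_0^\infty\prod_{i=1}^k(x+\mathrm iy\xi_i)\,e^{-x}dx .
$$

The modulus of this sum is therefore at most

$$
\frac1{k!}\int_0^\infty(x^2+y^2)^qe^{-x}dx=\sum_{l=0}^q\frac{(y^2/2)^l}{l!\,(k-1)(k-3)\cdots(k-2l+1)}\le e^{ey^2/k}\le e^e .
$$

Here we used $(k-1)(k-3)\cdots(k-2l+1)\ge q(q-1)\cdots(q-l+1)\ge(q/e)^l$. The terms with $j>k_1$ contribute at most $\sum_{j>k_1}(ey/j)^j\le1$. Hence $|\hat g|\le e^e+1\le17$.

*Step 2 (Exchangeability).* Given $T$, we have $\mathbb EE_j=(a\theta)^j$, where $\theta$ is the population mean of $h$. In both samples, therefore,

$$
\mathbb E(\hat g\mid T)=g(\theta):=\sum_{j=0}^{k_1}(\mathrm i\omega\theta)^j/j! .
$$

The entries are conditionally independent signs with means $\operatorname{Re}\{e^{\mathrm i\vartheta}g(\theta)\}/17$. Under the null they are conditionally i.i.d., so the test lies in $\mathcal S_m$.

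*Step 3 (The pilot).* Write $\hat\Delta=\bar\Delta+\zeta$, where $\bar\Delta$ is the difference of the empirical distributions. Then $\mathbb E\|\bar\Delta-\Delta\|_2^2\le4/N$. The $\zeta_j$ are i.i.d., symmetric and log-concave, with variance of order $1/N$.

The function $\Psi(x)=\mathbb E\operatorname{sign}(x+\zeta_1)$ is odd, $CN^{1/2}$-Lipschitz and concave on $[0,\infty)$. Chebyshev's inequality gives $\Psi(CN^{-1/2})\ge1/2$. Hence

$$
\Gamma:=\sum_j\Delta_j\Psi(\Delta_j)\ge c\sum_j\min\{N^{1/2}\Delta_j^2,\ |\Delta_j|\}.\tag{13}
$$

Let $\delta=\langle h,\Delta\rangle=\theta_X-\theta_Y$. Then

$$
2\delta-\Gamma=\sum_j\Delta_j\{\operatorname{sign}(\hat\Delta_j)-\Psi(\bar\Delta_j)\}+\sum_j\Delta_j\{\Psi(\bar\Delta_j)-\Psi(\Delta_j)\}+\langle u,\Delta\rangle .
$$

Each term has second moment at most $C\|\Delta\|_2^2$. For the first, use independence given $\bar\Delta$. For the second, use Cauchy–Schwarz and the Lipschitz bound.

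By Chebyshev's inequality and (12), with probability at least $1-\beta/4$ we have both $\Gamma\le2\delta+C\|\Delta\|_2$ and $|\delta|\ge c\|\Delta\|_2$. On this event, $|\delta|\ge c\Gamma$.

*Step 4 (Power).* If $x$ is uniform on $[0,\ell]$, then $\mathbb P\{|\sin x|\le y(\ell\wedge1)\}\le Cy$ uniformly in $\ell>0$. So with probability at least $1-\beta/8$ over $\omega$,

$$
|e^{\mathrm i\omega\theta_X}-e^{\mathrm i\omega\theta_Y}|\ge c_1(\Omega|\delta|\wedge1),
$$

where $c_1$ depends only on $\beta$.

Since $\omega\le c_0k_1$, the Taylor remainder $e^{\mathrm i\omega\theta}-g(\theta)$ has modulus at most $ec_0$ on $[-1,1]$, and its derivative has modulus at most $ec_0\Omega$. Choosing $c_0\le c_1/(4e)$ gives $|g(\theta_X)-g(\theta_Y)|\ge c_1(\Omega|\delta|\wedge1)/2$.

With probability at least $1-\beta/8$ over $\vartheta$, the conditional means of the $Z$'s and $W$'s then differ in absolute value by some $\mu\ge c(\Omega|\delta|\wedge1)$.

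Given $T$, the difference of the sample means has variance at most $2/m$. By (5), its permuted version has second moment at most $4/m$. Taking $x=\mu/2$ in (4), the conditional type-II error is at most $24/(\alpha m\mu^2)$. This is at most $\beta/2$ if $m_0$ is large and $\Gamma\ge CK_m^{-1/2}$. The total type-II error is then at most $\beta$.

Finally, suppose that $\Gamma<CK_m^{-1/2}$. By (13), the coordinates of $\Delta$ exceeding $N^{-1/2}$ in absolute value have $L_1$-norm at most $C'K_m^{-1/2}$. The others have $L_2$-norm at most $C'(NK_m)^{-1/4}$. Thus

$$
\|\Delta\|_p\le C'\{d^{1/p-1/2}(NK_m)^{-1/4}+K_m^{-1/2}\},
$$

and every larger separation is detected. ∎

## D Proof of Theorem 6

Partition $[0,1]^d$ into $D=\kappa^d$ equal cubes, where $\kappa$ is a positive integer.

**Upper bounds.** We use a binning argument of the kind in Arias-Castro et al. (2018). Let $f=f_X-f_Y$, let $f_0$ be its part with frequencies $\|l\|_2\le c\kappa$, and let $\mathsf E$ average over cubes. Then $\|f-f_0\|_p\le\|f-f_0\|_2\le C\kappa^{-s}$.

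Bernstein's inequality for trigonometric polynomials gives $\|\partial_jf_0\|_p\le2\pi c\kappa\|f_0\|_p$ (DeVore and Lorentz, 1993, Chapter 4). By the Poincaré inequality on each cube,

$$
\|f_0-\mathsf Ef_0\|_p\le C\kappa^{-1}\sum_j\|\partial_jf_0\|_p\le\|f_0\|_p/2
$$

when $c$ is small. Since $\mathsf E$ is a contraction, the difference $\Delta$ of the binned distributions satisfies

$$
D^{1-1/p}\|\Delta\|_p=\|\mathsf Ef\|_p\ge\|f\|_p/2-C\kappa^{-s}.
$$

By Appendix C, the three tests therefore detect constant multiples of

$$
\kappa^{-s}+\frac{D^{3/4}}{N^{1/2}},\qquad\kappa^{-s}+\frac{D^{1/2}}{N^{1/2}},\qquad\kappa^{-s}+\frac{D^{1/2}}{(NK_m)^{1/4}}+\frac{D^{1-1/p}}{K_m^{1/2}} .
$$

Take $\kappa$ to be the ceiling of, respectively,

$$
N^{2/(4s+3d)},\qquad N^{1/(2s+d)},\qquad(NK_m)^{1/(4s+2d)}.\tag{14}
$$

For separate tests with $p=2$, take $\kappa=\lceil K_m^{1/(2s+d)}\rceil$ instead. In the first case $D\le CN^{2/3}$, so the sample size condition of Appendix C holds.

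**Lower bounds.** Fix a smooth function $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$ and $\int|\psi|=1$. Let $P_0$ be uniform, and let the $v_j$ have densities $D\psi(\kappa x-j)$ for $j\in\{0,\dots,\kappa-1\}^d$. The density $f_t$ of $P_t$ satisfies

$$
\|f_t-1\|_1=\|t\|_1,\qquad\|f_t-1\|_\infty\le CD\|t\|_\infty,\qquad\sum_l\|l\|_2^{2s}|\hat f_t(l)|^2\le C\kappa^{2s}D\|t\|_2^2 .
$$

The last bound follows from Parseval's identity for integer $s$, and then from Hölder's inequality for general $s$.

Take $\kappa$ as in (14), and take $\lambda$ to be $cD^{-1/4}N^{-1/2}$, $c(DN)^{-1/2}$ and $cD^{-1/2}(NK_m)^{-1/4}$ respectively. In each case $\lambda D$ is of order $c\kappa^{-s}$. The quantity $\kappa^{-s}\{\log(2D)\}^{1/2}$ is bounded, so for small $c$ the conditions of Lemma 8 and Proposition 3 hold. They provide densities in the Sobolev ball with $\|f_t-1\|_p\ge c'\kappa^{-s}$ and $\Pi(t)\le\alpha+1/4$. This proves (i), and the first term for $p=1$ in (ii).

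For the second term, apply Theorem 2 to the densities $1$ and $1+cK_m^{-1/2}\psi$.

For $p=2$, let $\psi_0$ be a smooth density compactly supported in $(0,1)^d$. Put $\kappa=\lceil K_m^{1/(2s+d)}\rceil\ge2$, $\lambda=cK_m^{-1/2}$ and

$$
f(x)=1-\lambda+\lambda D\psi_0(\kappa x).
$$

This density has Sobolev norm at most $C\lambda\kappa^sD^{1/2}\le r$. Also $\|f-1\|_1\le2\lambda$ and $\|f-1\|_2^2\ge\lambda^2(D-1)\asymp K_m^{-2s/(2s+d)}$. Theorem 2 completes the proof. ∎

## E Proof of Theorem 5

Throughout, $\xi_i$ is the answer to the query $h(x)=x$, and $\zeta$ is standard normal. Put $\mathsf B=\mathsf B_X\wedge\mathsf B_Y$. Then $\mathsf B\to\infty$ and $\sigma\ge\mathsf B^{-1/2}$.

**Lower bound.** Every $\varepsilon_i$-LDP kernel on two inputs is a post-processing of $\xi_i$ (Kairouz et al., 2016). Applying this given each past, we may assume that the test observes all the $\xi_i$.

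Fix $0<u<u^*$. Consider the null $\theta_X=\theta_Y=0$ and the two alternatives $(\theta_X,\theta_Y)=\pm(u/\sigma)(1/\mathsf B_X,-1/\mathsf B_Y)$, which have separation $u\sigma$.

Their likelihood ratios are $\prod_i(1\pm uc_i\xi_i)$, where $\sum c_i^2=1$ and $\max|c_i|\le\mathsf B^{-1/2}$. Under the null, the average of the two ratios is bounded in $L_2$ and converges in law to $e^{-u^2/2}\cosh(u\zeta)$. By the Neyman–Pearson lemma, the average power is asymptotically at most that of the two-sided normal test at shift $u$. This is less than $1-\beta$.

**Upper bound.** We combine (2) with the pathwise hedging argument of Bick (1995) and Shafer and Vovk (2001).

Fix $u>u^*$. By smoothing the two-sided normal test, choose $\gamma>0$ and a smooth even function $\varphi:\mathbb R\to[\gamma,1-\gamma]$, non-decreasing in $|x|$ and equal to $1-\gamma$ for large $|x|$, such that

$$
\mathbb E\varphi\big((1+2\gamma)^{1/2}\zeta\big)=\alpha,\qquad\mathbb E\varphi\big(u+(1+2\gamma)^{1/2}\zeta\big)>1-\beta .
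$$

By symmetry and monotonicity, the inequality persists for all shifts of larger absolute value. In particular, $1-\gamma>1-\beta$.

For $0\le t\le1+2\gamma$, put $H(t,x)=\mathbb E\varphi(x+(1+2\gamma-t)^{1/2}\zeta)$. This function has bounded derivatives of all orders, and $\partial_tH+\partial_x^2H/2=0$.

*Step 1 (The test).* Let $b=\lfloor\mathsf B^{3/4}\rfloor$. Split each sample into $b$ blocks whose budgets are within $1/4$ of their average. Let $V_j$ be the cross-product (2) for the $j$th pair of blocks, and put $y_j=V_j/(b\sigma)$. Then $|y_j|\le6\mathsf B^{1/2}/b\to0$.

Put $x_j=\sum_{i\le j}y_i$ and $t_j=\sum_{i\le j}y_i^2$. Let $\nu$ be the first $j$ with $t_j\ge1+\gamma$, or $b$ if there is none. Define

$$
\phi=\alpha+\sum_{j\le\nu}\partial_xH(t_{j-1},x_{j-1})\,y_j .
$$

For large $N$ we have $t_\nu\le1+2\gamma$. Taylor's theorem and the heat equation give $H(t+y^2,x+y)-H(t,x)=y\,\partial_xH(t,x)+O(|y|^3)$. Since $H(0,0)=\alpha$, it follows that

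$$
\phi=H(t_\nu,x_\nu)+o(1)
$$

uniformly over all possible reports. So $\phi\in[0,1]$ for large $N$, and we reject with probability $\phi$. Under any null, the $y_j$ are independent and centred by (2). Optional stopping gives $\mathbb E\phi=\alpha$ exactly.

*Step 2 (Power).* Take any sequence of alternatives for which $u_N=(\theta_X-\theta_Y)/\sigma$ satisfies $|u_N|\ge u$. By (6) and a union bound, with probability tending to one no block stops early. On this event $y_j=u_N/b+z_j$, where the $z_j$ are defined from the unstopped sums. They are independent, centred and sub-Gaussian with variance proxy $\{1+o(1)\}/b$.

Pass to a subsequence along which $\sum_j\operatorname{Var}z_j\to v\le1$ and $u_N\to u'\in[-\infty,\infty]$. Then $\sum_jz_j^2\to v$ in probability, $\sum_jz_j$ converges in law to $v^{1/2}\zeta$, and $\max_j|\sum_{i\le j}z_i|=O_{\mathbb P}(1)$.

If $u'$ is finite, then $t_b\to v$ in probability, so $\nu=b$ with probability tending to one. Hence

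$$
\mathbb E\phi\to\mathbb EH(v,u'+v^{1/2}\zeta)=\mathbb E\varphi\big(u'+(1+2\gamma)^{1/2}\zeta\big)>1-\beta .
$$

Suppose that $u'$ is infinite. If $\nu=b$, then $\nu|u_N|/b\to\infty$. If $\nu<b$, the triangle inequality gives

$$
\nu^{1/2}|u_N|/b\ge(1+\gamma)^{1/2}-1-o_{\mathbb P}(1).
$$

Because $|u_N|/b\le2/(b\sigma)\to0$, this again forces $\nu|u_N|/b\to\infty$. Thus $|x_\nu|\to\infty$ in probability, and $\mathbb E\phi\to1-\gamma>1-\beta$.

The power is therefore eventually at least $1-\beta$, uniformly over separations of at least $u\sigma$. Now let $u\downarrow u^*$.

*Step 3 (Permutation form).* Suppose that $\alpha=k/M$ is rational. Form an array of length $M$ containing a single one and otherwise zeros. With probability $\phi$, place the one uniformly among the first $k$ positions, and otherwise uniformly among the rest. Under every null its position is uniform, so (P1) holds. Rejecting when it lies among the first $k$ positions satisfies (P2) and reproduces the test.

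For irrational $\alpha$, use rational levels increasing to $\alpha$ and the continuity of $u^*$. ∎
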